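# Linear Strategies Are Optimal in LQG Networks with Short Sharing Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic-Gaussian (LQG) control by $K$ stations that share their observations and actions with delays. When an action can reach a sensor before the shared data do, the problem is not partially nested, and linear strategies need not be optimal. We give an explicit sufficient condition for a linear strategy to be optimal among all measurable strategies: the part of the centralized solution that uses data not yet received must have small loop gain. The optimum is then unique and is found by a contraction. It uses a finite-dimensional, strategy-independent statistic of the common information, and discrete measurements on shared entangled states cannot improve it.

We apply the condition to Euler discretizations of stabilizable and detectable continuous-time plants with independent nondegenerate sensor noises, separable control costs and stationary boundary conditions. For every such plant, however strongly coupled or unstable, it holds below a positive delay. On networks with polynomial growth, bounded finite-range interactions and uniformly stable centralized solutions, the permitted delay per link is independent of the network size, the horizon and the time step. The condition involves the square root of the fractional dimension of the information order. An example shows that this dependence is sharp up to an absolute constant.

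## 1 Introduction

### 1.1 Motivation

Control stations that communicate over a network learn each other's data late. Witsenhausen [1] modeled this by the $n$-step delayed sharing information structure. For $n=1$, the LQG problem has a linear optimal solution [2]. For $n\ge2$, a station can signal through the plant before its data are shared, and nonlinear strategies can be strictly better, as in [3].

Witsenhausen also asserted that the shared data can be replaced by a belief on the delayed state. Varaiya and Walrand [4] disproved this for $n\ge2$. Nayyar, Mahajan and Teneketzis [5] then found two valid information states for finite systems. Both depend on the strategy. Their LQG counterparts are infinite dimensional, so they leave the form of the optimal LQG controller open.

The main known condition for linear optimality is partial nestedness [6], under which data travel at least as fast as the effects of actions. This condition underlies explicit solutions such as [7], and a similar one underlies the convex formulations of [8], [9]. In a finite-dimensional linear differential equation, however, an action that affects a sensor at all does so immediately. A coupled plant therefore violates the condition at every positive delay once the time step is small. In this situation one usually restricts attention to linear strategies, whose structure was described by Mahajan and Nayyar [10].

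We show that, under the assumptions stated below, this restriction costs exactly nothing when the delay is short. The coupling need not be weak. In a network, only the delay per link has to be short, so the data common to all stations may be arbitrarily old.

Linear optimality without partial nestedness is known under special structural assumptions [11]–[13]. Asymptotic solutions are known for weakly coupled teams [14]. Recently, Lu and Li [15] determined the parameters for which linear strategies are optimal in Witsenhausen's two-stage problem. None of these results covers general coupled plants with short delays.

Several of our tools come from elsewhere. The change of variables in Stage 1 truncates the observer-based coprime factorization of [16]. The inequality in Stage 3 is related to Talagrand's transportation inequality [17]. Our use of orderings parallels the acyclic bound for index coding [18], and the example in Section 4 adapts the parity code from that subject. Fractional dimension was introduced in [19].

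### 1.2 Notation

We write $X_{a:b}$ for $(X_a,\dots,X_b)$ and omit variables with time index below $1$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. For a random vector, $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. A matrix with blocks indexed by times $(t,s)$ is *causal* if its blocks vanish for $s>t$, and *strictly causal* if they vanish for $s\ge t$.

### 1.3 Model

There are $K\ge2$ stations. For $t=1,\dots,T$,
$$X_{t+1}=A_tX_t+B_tU_t+V_t,\qquad Y_t=C_tX_t+W_t,$$
where $U_t=(U^1_t,\dots,U^K_t)$ and $Y_t=(Y^1_t,\dots,Y^K_t)$. Dimensions may vary with time and may be zero. The vectors $X_1,V_1,W_1,\dots,V_T,W_T$ are independent, centered and Gaussian. The cost is
$$J=\mathbb E\Big[\sum_{t=1}^T\big(X_t^\top Q_tX_t+U_t^\top R_tU_t\big)+X_{T+1}^\top Q_{T+1}X_{T+1}\Big],$$
where the $Q_t$ are positive semidefinite and the $R_t$ are positive definite.

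**Information.** Data from station $j$ reach station $k$ after $n_{jk}$ steps. We assume that $n_{kk}=0$, that $n_{jk}\ge1$ for $j\ne k$, and that $n_{ik}\le n_{ij}+n_{jk}$. Put $n=\max n_{jk}$. The $n$-step delayed sharing structure is the case $n_{jk}=n$ for all $j\neq k$.

A *site* is a pair $\alpha=(k,t)$, and we write $Y_\alpha=Y^k_t$ and $U_\alpha=U^k_t$. Sites are partially ordered by
$$(j,s)\preceq(k,t)\iff s+n_{jk}\le t .$$
A *strategy* $g$ consists of Borel control laws $U_\alpha=g_\alpha(Y_{\preceq\alpha},U_{\prec\alpha})$. As in [5], $\Delta_t=(Y_{1:t-n},U_{1:t-n})$ is the common information, and $\Lambda^k_t$ denotes the remaining data at site $(k,t)$.

**Problem 1.** *Find a strategy that minimizes $J$.*

Entanglement can help decentralized controllers [20], [21], so we prove our lower bound for a larger class. An *assisted strategy* uses a device that gives an output $\xi_\alpha$, in a countable set, at each site. The device is a Borel family of probability mass functions $q(\xi\mid Y)$ with the following property:

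> **(D)** If a set $I$ of sites is closed downward under $\preceq$, then the marginal law of $\xi_I$ depends on $Y$ only through $Y_I$.

The outputs are drawn in time order from the conditional laws defined by $q$, and $U_\alpha=g_\alpha(Y_{\preceq\alpha},U_{\prec\alpha},\xi_{\preceq\alpha})$. Adaptive local measurements on a shared quantum state, with countably many outcomes, satisfy (D). Indeed, summing over the outcomes at a maximal site leaves a trace-preserving map. Ordinary strategies correspond to constant $\xi$.

**The centralized solution.** Starting from $P_{T+1}=Q_{T+1}$ and $\Sigma_1=\operatorname{Cov}X_1$, define
$$\begin{aligned}
M_t&=R_t+B_t^\top P_{t+1}B_t, & \Gamma_t&=C_t\Sigma_tC_t^\top+\operatorname{Cov}W_t,\\
L_t&=M_t^{-1}B_t^\top P_{t+1}A_t, & S_t&=\Sigma_tC_t^\top\Gamma_t^{-1},\\
P_t&=Q_t+A_t^\top P_{t+1}A_t-L_t^\top M_tL_t,\quad & \Sigma_{t+1}&=A_t(\Sigma_t-S_t\Gamma_tS_t^\top)A_t^\top+\operatorname{Cov}V_t .
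\end{aligned}$$
We assume throughout that every $\Gamma_t$ is positive definite. With $\bar X_1=0$, let
$$\begin{aligned}
\hat X_t&=\bar X_t+S_t(Y_t-C_t\bar X_t),\qquad & \bar X_{t+1}&=A_t\hat X_t+B_tU_t,\\
E_t&=\Gamma_t^{-1/2}(Y_t-C_t\bar X_t), & \eta_t&=M_t^{1/2}(U_t+L_t\hat X_t).
\end{aligned}\tag{1}$$
We partition $E_t$ among the stations like $Y_t$, and $\eta_t$ like $U_t$.

Every assisted strategy is a randomized centralized strategy, so the following standard facts apply [22]. The innovation $E=E_{1:T}$ is a standard Gaussian vector that does not depend on the strategy. Each $E_t$ is independent of $(Y_{1:t-1},\xi_{1:t-1})$. If $J$ is finite, then
$$J=J_c+\|\eta\|_2^2,\tag{2}$$
where $J_c$ is the optimal centralized cost.

Equations (1) define a causal linear map
$$\Psi:(Y,U)\mapsto(E,\eta),\qquad\text{with causal inverse }\Phi=\Psi^{-1}.$$
The state matrix of $\Psi$ is $A_t(I-S_tC_t)$, and that of $\Phi$ is $A_t-B_tL_t$. Thus both maps can be stable even when the plant is not.

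### 1.4 The structural results

For a matrix $Z=(Z_{\alpha\beta})$ with blocks indexed by sites, let $Z^{\rm in}$ retain the blocks with $\beta\preceq\alpha$, and let $Z^{\rm out}=Z-Z^{\rm in}$. Define
$$N=\Psi^{\rm out}\Phi=\begin{pmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{pmatrix},$$
partitioned according to $(E,\eta)$. The matrix $N$ gives the error that the stations make if they evaluate (1) without the data that have not yet reached them.

A *weight* is a symmetric function $w(j,k)\ge1$ with $w(k,k)=1$ and $w(i,k)\le w(i,j)w(j,k)$. The choice $w\equiv1$ is allowed. For $\alpha=(k,t)$ and $\beta=(j,s)$, put $w_{\alpha\beta}=w(j,k)$ and
$$\|Z\|=\max\Big\{\max_\alpha\sum_\beta w_{\alpha\beta}|Z_{\alpha\beta}|,\ \max_\beta\sum_\alpha w_{\alpha\beta}|Z_{\alpha\beta}|\Big\}.$$
This norm is submultiplicative and invariant under transposition. It dominates the spectral norm by the Schur test, and deleting blocks does not increase it.

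A *linear extension* is a total order of the sites that is consistent with $\preceq$.

**Definition 1.** A number $\chi\ge1$ is an *order constant* for $w$ if there is a random linear extension such that
$$\pi_{\alpha\beta}:=\mathbb P(\alpha\text{ comes before }\beta)\ \ge\ \frac1{\chi\,w_{\alpha\beta}^2}\qquad\text{whenever }\beta\not\preceq\alpha .$$

For $w\equiv1$, the least order constant is the fractional dimension of $\preceq$. We show in Proposition 4 that $\chi=K$ always works, and that $\chi=4$ works for $n$-step delayed sharing with any $K$ and $n$.

**First Structural Result.** *Let $\chi$ be an order constant for $w$, and suppose that*
$$\|N_{11}\|\le\tfrac1{20},\qquad\|N_{22}\|\le\tfrac1{20},\qquad\sqrt\chi\,\|N_{12}\|\,\|N_{21}\|\le\tfrac1{100}.\tag{3}$$
*Then there is a linear strategy $g^*$ such that every assisted strategy $g$ satisfies*
$$J(g)\ \ge\ J(g^*)+\tfrac45\,\|\eta^{g}-\eta^{g^*}\|_2^2 .\tag{4}$$
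*In particular, $g^*$ solves Problem 1, and every optimal strategy produces the same actions almost surely. One can take $g^*$ of the form*
$$U^k_t=g^{*k}_t\big(\Lambda^k_t,\ \bar X_{t-n+1},\ E_{t-2n+2:t-n}\big),\qquad g^{*k}_t\text{ linear}.\tag{5}$$

The second result shows that (3) follows from a short delay. Place the stations at the vertices of a connected graph, and partition the state among them. Consider the plant
$$dx=(Ax+Bu)\,dt+\Theta^{1/2}d\omega,\qquad dz=Cx\,dt+d\omega',$$
with running cost $x^\top Qx+|u|^2$, where $\omega,\omega'$ are independent standard Wiener processes. After a local change of units, this covers independent nondegenerate sensor noises and block diagonal control weights. We make three assumptions, with a single constant $c\ge1$.

1. *Assumption 1:* Every ball of radius $r$ in the graph has at most $c(1+r)^c$ vertices.
2. *Assumption 2:* The matrices $A,B,C,Q,\Theta$ have spectral norm at most $c$. Their $(j,k)$ blocks vanish when $\operatorname{dist}(j,k)>c$.
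3. *Assumption 3:* The equations
$$A^\top P+PA+Q=PBB^\top P,\qquad A\Sigma+\Sigma A^\top+\Theta=\Sigma C^\top C\Sigma$$
have symmetric solutions of spectral norm at most $c$. Both $|e^{t(A-BB^\top P)}|$ and $|e^{t(A-\Sigma C^\top C)}|$ are at most $ce^{-t/c}$ for $t\ge0$.

The *Euler model* with step $h$ is Problem 1 with
$$A_t=I+hA,\quad B_t=\sqrt h\,B,\quad C_t=\sqrt h\,C,\quad Q_t=hQ,\quad R_t=I,\quad \operatorname{Cov}V_t=h\Theta,\quad\operatorname{Cov}W_t=I .$$
Its boundary conditions are stationary: $Q_{T+1}$ and $\operatorname{Cov}X_1$ are the stabilizing solutions of the two discrete algebraic Riccati equations.

**Second Structural Result.** *Under Assumptions 1–3 there is $\tau^*>0$, depending only on $c$, with the following property. If $n_{jk}=m\cdot\operatorname{dist}(j,k)$ and the delay per link satisfies $mh\le\tau^*$, then the Euler model is well defined and satisfies (3) for every horizon. Hence its optimal strategy is linear and has the form (5).*

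Take any plant with $(A,B)$ and $(A,\Theta^{1/2})$ stabilizable and with $(C,A)$ and $(Q^{1/2},A)$ detectable. It satisfies the assumptions on the complete graph for some $c$, which gives the following.

**Corollary 1.** *For every such plant there is $\tau^*>0$ such that the Euler model with $n$-step delayed sharing has a linear optimal strategy whenever $nh\le\tau^*$.*

Here $n$ can be arbitrarily large. These problems are not partially nested as soon as $C^kA^iB^j\ne0$ for some $j\ne k$ and $0\le i\le n_{jk}-2$, where $C^k$ and $B^j$ are the sensor and actuator blocks of the two stations.

Sections 2 and 3 prove the two results. Section 4 shows that the factor $\sqrt\chi$ in (3) is needed, and Section 5 concludes.

## 2 Proof of the first structural result

The proof has four stages.

1. We change variables without changing the information of any station.
2. We construct a stationary point of the cost among linear strategies.
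3. We bound what any strategy can signal relative to one linear extension.
4. We average this bound over linear extensions and obtain global optimality.

Multiplying the cost by $\lambda^2$ multiplies $\eta$ and $N_{21}$ by $\lambda$ and divides $N_{12}$ by $\lambda$. It leaves $N_{11}$ and $N_{22}$ unchanged. We may therefore assume that
$$\|N_{21}\|\le1,\qquad\|N_{12}\|\le\frac1{100\sqrt\chi}.\tag{6}$$

### Stage 1

Define new observations and actions by $(y,u)=\Psi^{\rm in}(Y,U)$.

**Proposition 1.**

1. *For every $F=F^{\rm in}$, the rule $u=Fy$ defines a linear strategy.*
2. *Under any assisted strategy, $u_\alpha$ is a Borel function of $(y_{\preceq\alpha},\xi_{\preceq\alpha})$, and $Y_\alpha$ is a Borel function of $(y_{\preceq\alpha},\xi_{\prec\alpha})$.*
3. *The matrix $N$ is causal, $N_{12}$ is strictly causal, and*
$$y=(I-N_{11})E-N_{12}\eta,\qquad u=-N_{21}E+(I-N_{22})\eta.\tag{7}$$

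*Proof.* Fix $\alpha$. By transitivity, $(y_\beta,u_\beta)_{\beta\preceq\alpha}$ is a linear function of $(Y_\beta,U_\beta)_{\beta\preceq\alpha}$. List these variables along a linear extension, with the observation before the action at each site. The map is then block lower triangular. Its diagonal blocks are principal submatrices of the positive definite matrices $\Gamma_t^{-1/2}$ and $M_t^{1/2}$, so they are invertible.

Consequently, $(Y_{\preceq\alpha},U_{\prec\alpha})$ and $(y_{\preceq\alpha},u_{\prec\alpha})$ are linear functions of each other. Given either one, choosing $U_\alpha$ is equivalent to choosing $u_\alpha$. This proves part 1, and part 2 follows by induction along $\preceq$.

Equation (7) is the identity $\Psi^{\rm in}\Phi=I-N$. The blocks $\Psi_{12}$ and $\Phi_{12}$ are strictly causal. Hence so is $N_{12}=\Psi_{11}^{\rm out}\Phi_{12}+\Psi_{12}^{\rm out}\Phi_{22}$. ∎

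### Stage 2

Let $\mathcal B=\{F:F=F^{\rm in},\ \|F\|\le5/2\}$. For $F\in\mathcal B$ define
$$\begin{aligned}
H&=I-N_{22}+FN_{12},\qquad & \Omega&=H^{-1}\big(F(I-N_{11})+N_{21}\big),\\
G&=I-N_{11}-N_{12}\Omega, & \Pi&=H^{-\top}\Omega\,G^\top .
\end{aligned}$$
From (3), (6) and Neumann series we obtain, in turn,
$$\|H-I\|\le0.075,\quad\|H^{-1}-I\|\le0.082,\quad\|\Omega\|\le4,\quad\|G-I\|\le0.09,\quad\|G^{-1}\|\le1.1.\tag{8}$$
The matrices $H^{\pm1}$, $G^{\pm1}$ and $\Omega$ are causal.

Put $\delta=\eta-\Omega E$. By (7), every trajectory satisfies
$$u-Fy=H\delta,\qquad y=GE-N_{12}\delta.\tag{9}$$
In particular, the strategy $u=Fy$ produces $\eta=\Omega E$.

**Proposition 2.** *The map $F\mapsto F-\Pi(F)^{\rm in}$ is a contraction of $\mathcal B$ with ratio $1/2$. At its fixed point, $\Pi^{\rm in}=0$ and $\|\Pi\|\le5/2$.*

*Proof.* Differentiating in a direction $\dot F$ gives $\dot\Omega=H^{-1}\dot FG$ and
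$$\dot\Pi=H^{-\top}H^{-1}\dot FGG^\top-\big(H^{-1}\dot FN_{12}H^{-1}\big)^\top\Omega G^\top-H^{-\top}\Omega\big(N_{12}H^{-1}\dot FG\big)^\top .$$
By (8),
$$\|\dot\Pi-\dot F\|\le\Big[(1.082\cdot1.09)^2-1+2\cdot0.01\cdot1.082^2\cdot4\cdot1.09\Big]\|\dot F\|\le\tfrac12\|\dot F\|.$$
Thus $\Pi(F)-F$ is $\frac12$-Lipschitz on the convex set $\mathcal B$.

At $F=0$, both $\|H^{-1}\|$ and $\|\Omega\|$ are at most $1/0.95$. Hence $\|\Pi(0)\|\le1.09/0.95^2<5/4$, and $\|\Pi(F)-F\|\le5/2$ on $\mathcal B$. The map in the statement equals $-(\Pi(F)-F)^{\rm in}$, so it is a contraction of $\mathcal B$. At its fixed point $\Pi^{\rm in}=0$, so $\Pi=(\Pi-F)^{\rm out}$ has norm at most $5/2$. ∎

From now on, $F$ is this fixed point and $g^*$ is the strategy $u=Fy$.

### Stage 3

Fix an assisted strategy. Each value $(e,\xi)$ of the innovations and device outputs determines a trajectory through (1) and the control laws. Let $\nu$ be the standard Gaussian density. Multiplying the conditional laws in time order shows that $(E,\xi)$ has joint density
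$$\nu(e)\,q\big(\xi\mid Y(e,\xi)\big).\tag{10}$$

A *shear* is a map that, in some fixed order of the blocks of coordinates, adds to each block a Borel function of the earlier blocks. A shear is a bijection, and it preserves Lebesgue measure by Fubini's theorem. The next proof composes two shears, one in time order and one along a linear extension.

**Proposition 3.** *Suppose that $y=G(E+b)$ on every trajectory, where $b_t$ is a Borel function of $(E_{1:t-1},\xi_{1:t-1})$. Let $\sigma$ be a linear extension. Let each $v_\beta$ be a Borel function of the pairs $(y_\alpha,\xi_\alpha)$ with $\alpha$ before $\beta$ in $\sigma$. If $b$ and $v$ are square integrable, then*
$$\big|\mathbb E\langle E+b,\,G^{-1}v\rangle\big|\le\|b\|_2\,\|G^{-1}v\|_2.\tag{11}$$

*Proof.* Fix $\lambda\in\mathbb R$ and put
$$E'=G^{-1}(y-\lambda v)=E+b-\lambda G^{-1}v .$$
For fixed $\xi$, the map $e\mapsto e+b$ is a shear in time order, and $y\mapsto y-\lambda v$ is a shear in the order $\sigma$. The determinants of $G$ and $G^{-1}$ cancel. Hence $e\mapsto e'$ is a bijection that preserves Lebesgue measure, and (10) gives
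$$\mathbb E\,\frac{\nu(E')}{\nu(E)}=\int\nu(e')\sum_\xi q\big(\xi\mid\tilde Y(e',\xi)\big)\,de' .\tag{12}$$
Here $\tilde Y$ expresses the observations in terms of $(e',\xi)$.

Inverting the second shear shows that $y_\beta$ depends only on $e'$ and the outputs before $\beta$ in $\sigma$. By Proposition 1, the same holds for $\tilde Y_\beta$. Now sum over the outputs one at a time, in the reverse of $\sigma$. At each step, the remaining observations do not depend on the output being summed. The sites that remain are closed downward, so (D) removes the last site together with its observation. The sum in (12) is therefore $1$, and $\mathbb E[\nu(E')/\nu(E)]=1$.

Jensen's inequality now gives $\|E'\|_2^2\ge\|E\|_2^2$. Since $E_t$ is independent of $b_t$, we have $\|E+b\|_2^2=\|E\|_2^2+\|b\|_2^2$. Therefore
$$\|b\|_2^2-2\lambda\,\mathbb E\langle E+b,G^{-1}v\rangle+\lambda^2\|G^{-1}v\|_2^2\ge0 .$$
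This holds for every $\lambda$, which proves (11). ∎

### Stage 4

Let $g$ be an assisted strategy. We may assume that its cost is finite. Put
$$d=u-Fy=H\delta,\qquad b=-G^{-1}N_{12}\delta,\qquad v=\Pi^\top d .$$
These vectors are square integrable. By (9), $y=G(E+b)$. Since $N_{12}$ is strictly causal, $b$ satisfies the hypothesis of Proposition 3. Using (2) and $\Omega=H^\top\Pi G^{-\top}$, we get
$$J(g)-J(g^*)=\|\delta\|_2^2+2\,\mathbb E\langle\Omega E,\delta\rangle=\|\delta\|_2^2+2\,\mathbb E\langle E,G^{-1}v\rangle.\tag{13}$$

Proposition 3 need not apply to $v$ itself, because two stations may each need data held by the other. We therefore write $v$ as an average. Draw $\sigma$ as in Definition 1, and set
$$v^\sigma_\beta=\sum_{\alpha:\ \beta\not\preceq\alpha}\frac{\mathbf 1\{\alpha\text{ before }\beta\text{ in }\sigma\}}{\pi_{\alpha\beta}}\ \Pi_{\alpha\beta}^\top\,d_\alpha .$$
Since $\Pi^{\rm in}=0$, the average of $v^\sigma$ over $\sigma$ is $v$. By Proposition 1, $d_\alpha$ is a function of $(y_{\preceq\alpha},\xi_{\preceq\alpha})$. Hence Proposition 3 applies to every $v^\sigma$.

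For a fixed trajectory, Minkowski's inequality gives
$$\big(\mathbb E_\sigma|v_\beta^\sigma|^2\big)^{1/2}\le\sum_{\alpha:\ \beta\not\preceq\alpha}\pi_{\alpha\beta}^{-1/2}|\Pi_{\alpha\beta}|\,|d_\alpha|\le\sqrt\chi\sum_\alpha w_{\alpha\beta}|\Pi_{\alpha\beta}|\,|d_\alpha| .$$
Square, sum over $\beta$, apply the Schur test and take expectations. The result is
$$\mathbb E_\sigma\|v^\sigma\|_2^2\le\chi\,\|\Pi\|^2\,\|d\|_2^2 .$$

We now average (11) over $\sigma$, and bound $\mathbb E\langle b,G^{-1}v\rangle$ by the Cauchy–Schwarz inequality. With (6), (8) and Proposition 2, this yields
$$\begin{aligned}
\big|\mathbb E\langle E,G^{-1}v\rangle\big|
&\le(\sqrt\chi+1)\,\|G^{-1}\|\,\|\Pi\|\,\|b\|_2\,\|d\|_2\\
&\le2\sqrt\chi\cdot1.1\cdot2.5\cdot\frac{1.1}{100\sqrt\chi}\cdot1.075\,\|\delta\|_2^2\ \le\ 0.07\,\|\delta\|_2^2 .
\end{aligned}$$
Substituting in (13) proves (4). If $g$ is optimal, then $\delta=0$. Thus $(Y,U)=\Phi(E,\Omega E)$ almost surely, which proves uniqueness.

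### 2.1 The information state

It remains to prove (5). Since $\Pi^{\rm in}=0$, the time block $\Pi_{t's'}$ vanishes when $t'-s'\ge n$. In $\Omega=H^\top\Pi G^{-\top}$, the block $\Omega_{ts}$ involves only blocks $\Pi_{t's'}$ with $t'\ge t$ and $s'\le s$. Hence, under $g^*$,
$$\eta_t=\sum_{s=t-n+1}^t\Omega_{ts}E_s.\tag{14}$$

Let $Z_t=(\bar X_{t-n+1},E_{t-2n+2:t-n})$, which is a function of $\Delta_t$. By (1) and (14), every $Y_s$ and $U_s$ with $t-n<s\le t$ is a linear function of $Z_t$ and $E_{t-n+1:t}$. The latter vector is independent of $\Delta_t$. So $(U^k_t,\Lambda^k_t)$ is conditionally independent of $\Delta_t$ given $Z_t$, and
$$U^k_t=\mathbb E[U^k_t\mid\Lambda^k_t,\Delta_t]=\mathbb E[U^k_t\mid\Lambda^k_t,Z_t].$$
The last expression is linear because the variables are jointly Gaussian. By induction on $t$, these linear laws reproduce the trajectory of $g^*$ almost surely. This completes the proof of the first structural result. ∎

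### 2.2 Comparison to earlier information states

Up to the labeling of time, $\bar X_{t-n+1}$ is the mean of the belief proposed in [1]. For $n=1$, (5) has the form asserted there. For $n\ge2$, the second result of [5] supplements this belief with partial evaluations of the last $n-1$ control laws. Under (3), the last $n-1$ shared innovations can take their place.

A statistic of similar size appears in [10, Corollary 1] for the best linear strategy. It includes a window of strategy-dependent coordinator actions. The statistic $Z_t$ is computed from $\Delta_t$ without reference to the strategy, and under (3) it suffices for global optimality.

### 2.3 Computational aspects

The strategy $u=Fy$ costs $J_c+\operatorname{tr}\Omega\Omega^\top$, and the gradient of this cost in $F$ is $2\Pi$. The iteration of Proposition 2 is therefore projected gradient descent with a fixed step. Started at zero, it is within $\frac52\,2^{-i}$ of the optimal $F$ after $i$ iterations. Each iteration takes a fixed number of matrix products and one block triangular inversion.

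## 3 Proof of the second structural result

We need bounds on $\chi$ and $N$ that do not grow with the network.

### 3.1 Order constants

**Proposition 4.**

1. *For any delays, $\chi=K$ is an order constant for $w\equiv1$.*
2. *For $n$-step delayed sharing, $\chi=4$ is an order constant for $w\equiv1$.*
3. *Under Assumption 1, if $n_{jk}=m\cdot\operatorname{dist}(j,k)$, then $\chi=3c$ is an order constant for $w(j,k)=(1+\operatorname{dist}(j,k))^{1+c/2}$.*

*Proof.* See Appendix A. ∎

### 3.2 Decay of the centralized solution

Spatial decay of centralized gains is known in several settings [23], [24]. We need a version that is uniform in the time step.

**Proposition 5.** *Under Assumptions 1–3 there are positive constants $h_0,\mu,\kappa$, depending only on $c$, with the following property. For $h\le h_0$ the Euler model is well defined, and the block of $\Psi-I$ or $\Phi-I$ from site $(j,t-\ell)$ to site $(k,t)$ has spectral norm at most*
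$$\kappa\,h\,e^{-\mu h\ell}\,e^{-\mu\operatorname{dist}(j,k)},\qquad \ell\ge0 .$$

*Proof.* See Appendix B. ∎

Use the weight from part 3 of Proposition 4. By Assumption 1, there is a constant $\kappa_1$, depending only on $c$, such that
$$\sum_jw(j,k)\,\big(1+\operatorname{dist}(j,k)\big)\,e^{-\mu\operatorname{dist}(j,k)}\le\kappa_1\qquad\text{for every }k .$$
The matrix $\Psi^{\rm out}$ retains only the lags $0\le\ell<m\cdot\operatorname{dist}(j,k)$. Also, $\sum_{\ell\ge0}he^{-\mu h\ell}\le h+1/\mu$. Hence, for $a,b\in\{1,2\}$,
$$\|\Psi_{ab}^{\rm out}\|\le\kappa\kappa_1\,mh,\qquad\|\Phi_{ab}\|\le1+\kappa\kappa_1(h_0+1/\mu).$$
It follows that $\|N_{ab}\|\le\kappa_2\,mh$, where $\kappa_2$ depends only on $c$.

Choose $\tau^*\le h_0$ so that $\kappa_2\tau^*\le1/20$ and $\sqrt{3c}\,(\kappa_2\tau^*)^2\le1/100$. Then $mh\le\tau^*$ implies both $h\le h_0$ and (3). This proves the second structural result. ∎

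### 3.3 Infinite horizon

**Corollary 2.** *In the setting of the second structural result, suppose also that $Q$ is positive definite. Then a linear strategy $u=Fy$, with $F$ invariant under time shifts, minimizes*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[hX_t^\top QX_t+|U_t|^2\big]$$
*over all strategies.*

*Proof.* Index the sites by all integer times. Then $\Psi$ and $\Phi$ are block Toeplitz and obey the bounds above. Proposition 2 applies unchanged in the Banach space of Toeplitz matrices of finite norm, and gives $F,H,\Omega,G,\Pi$.

Let $[\,\cdot\,]_T$ denote restriction to the times $1,\dots,T$. Restriction preserves products of causal matrices. Therefore $[F]_T$ has the associated matrices $[H]_T,[\Omega]_T,[G]_T$.

The matrix $[H]_T^{-\top}[\Omega]_T[G]_T^\top$ differs from $[\Pi]_T$ by $o(\sqrt T)$ in Frobenius norm. For banded Toeplitz factors, the difference has bounded rank and bounded norm. The general case follows by approximating the three factors in norm by banded ones.

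Apply Stage 4 to $[\Pi]_T$, and the Cauchy–Schwarz inequality to the remainder. For the costs $J_T$ with the stationary terminal weight, we get
$$J_T(g)-J_T([F]_T)\ge\tfrac45\|\delta\|_2^2-o(\sqrt T)\,\|\delta\|_2\ge-o(T),$$
uniformly in $g$.

Under $u=Fy$, the state has bounded variance and $\mathbb E|\eta_t|^2$ converges. So $J_T([F]_T)/T$ converges to the average cost of this strategy. If $g$ has finite average cost, then $\mathbb E|X_{T+1}|^2$ is bounded along a subsequence, because $Q$ is positive definite. The terminal cost is negligible along that subsequence, and the claim follows. ∎

## 4 The order constant is needed

One might expect that a sufficiently small $N$ implies linear optimality for every information structure. This is false.

**Theorem 1.** *For every integer $p\ge2$ there is an instance of Problem 1 in which, for $w\equiv1$ and the order constant $\chi=2p+2$,*
$$N_{11}=0,\qquad N_{22}=0,\qquad\|N_{12}\|\,\|N_{21}\|=\sqrt{2/p},$$
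*and some nonlinear strategy is strictly better than every affine strategy.*

In these instances $\sqrt\chi\,\|N_{12}\|\|N_{21}\|\le\sqrt6$. Thus $1/100$ in (3) cannot be replaced by $\sqrt6$, and $\sqrt\chi$ cannot be replaced by any function that is $o(\sqrt\chi)$.

*Proof.* There are $p$ sources, one encoder, one relay and $p$ receivers. Let $\gamma=\sqrt{2/p}\le1$, and let $\zeta_1,\dots,\zeta_p,W$ be independent standard Gaussian variables. The horizon is $4$, and the only observations and actions are the following.

- At time 1, source $j$ observes $\zeta_j$.
- At time 2, the encoder chooses $U^0$.
- At time 3, the relay observes $Y^0=\gamma U^0+W$.
- At time 4, receiver $j$ chooses $U^j$.

The state stores $\zeta$ and the past actions. The cost is
$$(U^0)^2+\tfrac12\sum_{j=1}^p\big[(U^j)^2+(U^j-2\zeta_j)^2\big]=(U^0)^2+\sum_{j=1}^p(U^j-\zeta_j)^2+|\zeta|^2 .$$

The delay is $1$ from each source to the encoder, from source $i$ to receiver $j$ for $i\ne j$, and from the relay to each receiver. All other delays between distinct stations are $4$. No two links of delay $1$ are consecutive, so the triangle inequality holds. The encoder knows $\zeta$. Receiver $j$ knows exactly $Y^0$ and the $\zeta_i$ with $i\ne j$. By Proposition 4, $\chi=K=2p+2$ is an order constant.

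Here $E=(\zeta,\,Y^0-\gamma U^0)$, $\eta^0=U^0$ and $\eta^j=U^j-\zeta_j$. The only nonzero entry of $N_{12}$ is $-\gamma$, from the encoder to the relay. The nonzero entries of $N_{21}$ are $-1$, from source $j$ to receiver $j$. The blocks $N_{11}$ and $N_{22}$ vanish. This gives the stated norms.

Suppose that $U^0=a_0+\sum_ja_j\zeta_j$. Then
$$J-J_c\ge\sum_{j=1}^p\Big(a_j^2+\frac1{1+\gamma^2a_j^2}\Big)\ge p+(1-\gamma^2)\sum_{j=1}^pa_j^2\ge p .$$

Now let $U^0=a\prod_i\operatorname{sgn}\zeta_i$. Receiver $j$ multiplies $Y^0$ by the signs it knows. It obtains $\gamma a\operatorname{sgn}\zeta_j$ plus independent standard Gaussian noise. Using the best linear estimate of $\zeta_j$ from this variable gives
$$J-J_c=p+a^2-\frac{2p}\pi\cdot\frac{\gamma^2a^2}{1+\gamma^2a^2}=p+a^2\Big(1-\frac{4/\pi}{1+\gamma^2a^2}\Big).$$
This is less than $p$ for small $a\ne0$. ∎

The nonlinear strategy wins because one weak signal serves many receivers at once, each in a different way. The order constant limits this effect.

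## 5 Conclusion

For the LQG systems considered here, exact linear optimality survives a positive sharing delay even though partial nestedness does not. The tolerated delay per link depends only on the constant in Assumptions 1–3. In this regime, the optimization over functions in [5] is replaced by a matrix contraction, and estimation from the common information is separated from control.

Condition (3) is sufficient but not necessary, and its constants are conservative. We have not determined the largest delay at which linear strategies remain optimal for a given plant, or the optimal strategy beyond that delay. Our bounds are uniform in the time step, but we have not treated strategies defined directly in continuous time.

## Appendix A. Proof of Proposition 4

Given a set $\mathcal M$ of marked stations, put
$$o(j)=\Big(1-\frac1{2n}\Big)\min_{i\in\mathcal M}n_{ji},$$
with $o\equiv0$ if $\mathcal M$ is empty. Sort the sites $(k,t)$ by $t+o(k)$, breaking ties in a fixed way. The triangle inequality gives $o(j)-o(k)<n_{jk}$ for $j\ne k$. Hence this order is a linear extension.

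Let $\alpha=(k,t)$ and $\beta=(j,s)$ satisfy $\beta\not\preceq\alpha$, that is, $t-s\le n_{jk}-1$. If $j=k$, then $\alpha$ always comes before $\beta$. If $j\ne k$, consider the event
$$k\in\mathcal M,\quad\text{and no }i\in\mathcal M\text{ has }n_{ji}<n_{jk}.\tag{15}$$
On this event $o(j)-o(k)\ge n_{jk}-\frac12>t-s$, so $\alpha$ comes before $\beta$. It remains to choose $\mathcal M$ at random.

1. Mark one station, chosen uniformly. Then (15) has probability $1/K$.
2. Mark the stations independently with probability $1/2$. For equal delays, (15) says that $k$ is marked and $j$ is not. This has probability $1/4$.
3. Choose an integer $r\ge1$ with probability $1/(r(r+1))$. Then mark the stations independently with probability $1/\rho_r$, where $\rho_r=c(1+r)^c$. For $r=\operatorname{dist}(j,k)$, at most $\rho_r-1$ stations are closer to $j$ than $k$ is. So (15) has probability at least
$$\frac1{r(r+1)}\cdot\frac1{\rho_r}\Big(1-\frac1{\rho_r}\Big)^{\rho_r-1}\ge\frac1{3c(1+r)^{c+2}}=\frac1{3c\,w(j,k)^2}.\qquad∎$$

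## Appendix B. Proof of Proposition 5

We use the conjugation method of Combes and Thomas [25]. All implied constants depend only on $c$.

Fix a station $j$. For a matrix $D$ partitioned by stations and a complex number $z$, let $D^z$ have blocks
$$D^z_{kl}=e^{z(\operatorname{dist}(j,k)-\operatorname{dist}(j,l))}D_{kl}.$$
This operation respects sums, products and power series. By Assumptions 1 and 2 and the Schur test, $|D^z-D|=O(|z|)$ for $|z|\le1$ whenever $D$ is one of $A,B,C,Q,\Theta$ or a transpose of one.

**The Riccati equation.** After division by $h$, the discrete control Riccati equation reads $\mathcal R(\tilde P)=0$, where
$$\mathcal R(\tilde P)=A^\top\tilde P+\tilde PA+Q+hA^\top\tilde PA-(I+hA^\top)\tilde PB\,(I+hB^\top\tilde PB)^{-1}B^\top\tilde P(I+hA).$$
Define $\mathcal R_z$ by replacing $A,A^\top,B,B^\top,Q$ with $A^z,(A^\top)^z,B^z,(B^\top)^z,Q^z$.

At $h=z=0$, the matrix $P$ of Assumption 3 is a zero. The derivative there is
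$$\mathcal L(D)=A_c^\top D+DA_c,\qquad A_c=A-BB^\top P .$$
The inverse of $\mathcal L$ is $D\mapsto-\int_0^\infty e^{tA_c^\top}De^{tA_c}dt$, which has norm at most $c^3/2$.

Consider the map $\tilde P\mapsto\tilde P-\mathcal L^{-1}\mathcal R_z(\tilde P)$ on the ball $|\tilde P-P|\le\varepsilon$. Its derivative is $O(\varepsilon+h+|z|)$, and it moves $P$ by $O(h+|z|)$. Take $\varepsilon$ small, and then take $h_0$ and $\mu$ small compared with $\varepsilon$. For $h\le h_0$ and $|z|<2\mu$, the map is a $\frac12$-contraction of the ball. Its fixed point $P(h,z)$ lies within $\varepsilon/2$ of $P$. As a uniform limit of iterates, it is analytic in $z$.

The matrix $P_h=P(h,0)$ is real and symmetric, and $\mathcal R_z(P_h^z)=0$. By uniqueness in the ball, $P_h^z=P(h,z)$ for $z$ near $0$. By analytic continuation, the equality holds for all $|z|<2\mu$. Hence $|P_h^z-P|\le\varepsilon$ on this disc.

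**The closed loop.** Let $M$ and $L$ be formed from $P_h$. Then
$$(M^{\pm1/2})^z=I+O(h),\qquad L^z=O(\sqrt h),\qquad D:=(I+hA-\sqrt h\,BL)^z=I+h\big(A_c+O(\varepsilon)\big).$$
The matrix $\mathcal W=\int_0^\infty e^{tA_c^\top}e^{tA_c}dt$ satisfies $A_c^\top\mathcal W+\mathcal WA_c=-I$. Its eigenvalues lie between $1/(2|A_c|)$ and $c^3/2$. For small $\varepsilon$ and $h_0$, it follows that $D^*\mathcal WD\le\mathcal W-\frac h2I$. After decreasing $\mu$ if necessary, the $\ell$-th power of $D$ has norm $O(e^{-\mu h\ell})$.

Taking $z=0$ shows that $P_h$ is the stabilizing solution. It is positive semidefinite, since it is the cost matrix of a stabilizing feedback.

The same argument applied to $(A^\top,C^\top,\Theta)$ treats the filter. It gives the stabilizing error covariance, the estimates $(\Gamma^{\pm1/2})^z=I+O(h)$ and $S^z=O(\sqrt h)$, and the same bound on the powers of $\big((I+hA)(I-\sqrt h\,SC)\big)^z$.

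**The impulse responses.** By (1), the conjugated lag-zero terms of $\Psi-I$ and $\Phi-I$ are $O(h)$. Each conjugated term at lag $\ell\ge1$ is a product of three factors: an output matrix of order $\sqrt h$, the $(\ell-1)$-th power of one of the two closed-loop matrices, and an input matrix of order $\sqrt h$. Its norm is therefore $O(he^{-\mu h\ell})$. At $z=\mu$, conjugation multiplies the $(k,j)$ block by $e^{\mu\operatorname{dist}(j,k)}$, which gives the stated bound. ∎
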